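# Label Noise Detection with a Gaussian Kernel: A Nearly Tight Conditional Lower Bound in Dimension Three and Above

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bhadra and Hein correct noisy labels by maximizing a Gaussian kernel consistency score under two cardinality constraints. We ask how far their approximation guarantee can be improved for $n$ points in a fixed dimension $d\ge3$. Let $\epsilon$ be the error relative to the total kernel weight, and let $R$ be the diameter of the data in units of the kernel width. For each of $T=1/\epsilon$, $T=R$ and $T=n^{1/d}$, time $\exp(T^{d-1}\,\mathrm{polylog}(n/\epsilon))$ suffices. Our main result is that the exponent $d-1$ cannot be lowered for any of them, unless 3-SAT with $L$ clauses can be decided in time $2^{O(L^c)}$ for some $c<1$. The key step is a reduction from 3-SAT to minimum bisection of multigraphs with an almost linear number of edges.

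*Keywords:* Label Correction, Mutual Consistency, Gaussian Kernel, Minimum Bisection, Fine-Grained Complexity

## 1. Introduction

Wrong training labels can be repaired before a classifier is trained. The Label Noise Detection (**LND**) method of Bhadra and Hein [1] keeps the labels given by experts and flips a prescribed number of the others in each class. It chooses the flips so that a Parzen window classifier agrees with the resulting labels as well as possible. For this problem, [1] gives a rank-$r$ algorithm with running time $n^{O(r)}$ and the error bound $n(\lambda_{r+1}-\lambda_n)$, where the $\lambda_j$ are the eigenvalues of the objective.

The need for approximation is justified in [1] by the NP-hardness of sparse PCA. That result concerns arbitrary matrices, whereas the matrices of **LND** are special. They come from a Gaussian kernel, often in low dimension. Moreover, the kernel is nonnegative, so without its two cardinality constraints **LND** is a minimum cut problem. One might therefore hope for much better algorithms.

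We show how much better they can be in every fixed dimension $d\ge3$. Our assumption is that 3-SAT with $L$ clauses needs time $2^{L^{1-o(1)}}$. Then, for every $\alpha<d-1$, no algorithm finds a $(1-\epsilon)$-approximation in time $n^{O(\epsilon^{-\alpha})}$. Nor can the problem be solved exactly in time $2^{O(n^{\alpha/d})}$ or $n^{O(R^\alpha)}$, where $R$ is the ratio of diameter to kernel width. A dynamic program attains the exponent $d-1$ in all three cases, for error measured against the total kernel weight and up to a factor $\mathrm{polylog}(n/\epsilon)$ in the exponent.

The difficulty is that every pair of points prefers equal labels. All repulsion must come from the global cardinality constraints. The classical way to obtain it uses a complete graph, which loses half of the exponent. We use polynomials over a finite field to turn one global constraint into almost linearly many local ones at almost linear cost.

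## 2. Related Work

The algorithm of [1] builds on the Spannogram [2]. Maximizing a positive semidefinite form over binary vectors was recently shown to be W[1]-hard in the rank [3, 4]. Those results concern vectors of growing dimension, rather than Gaussian kernels in a fixed one.

Marx [5] used almost linear PCPs to bound the running time of geometric approximation schemes, and we follow this idea. De Berg et al. [6] proved lower bounds of the form $2^{\Omega(n^{1-1/d})}$ by wiring graphs into a cube, under the Exponential Time Hypothesis (ETH). Our Lemma 3 is a version of their theorem. The exponent $(1/\epsilon)^{d-1}$ has been shown necessary under Gap-ETH for problems on unit balls [7] and for discrete $k$-means [8]. Such reductions rely on local gadgets that enforce conflicts, which a nonnegative kernel does not supply.

The standard hardness proof for minimum bisection [9] complements a Max-Cut instance and so creates quadratically many edges. Wiring that graph into a cube gives only the exponent $(d-1)/2$ for $R$ and $n^{1/d}$. Díaz and Mertzios [10] proved NP-hardness on unit disk graphs. Kumabe [11] recently obtained nearly single-exponential conditional lower bounds in terms of the cut size. We need a bound in terms of the total number of edges, together with a gap, and we know of no earlier one that is almost linear.

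The eigenvalue calculation in Lemma 1 is essentially that of Cioabă, Lazebnik and Li [12] for Wenger graphs. Our upper bound combines shifting [13] with moment expansions as in the fast Gauss transform [14]. These techniques are standard, and we include the bound to show that the lower bound is nearly tight.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $\mathrm{ind}(G)$ is the independence number of a graph $G$. Parallel edges are counted with multiplicity. Algorithms are deterministic, and running times omit a factor polynomial in the input length.

## 3. Label Noise Detection as a Cut Problem

An instance consists of points $\mathbf x_1,\dots,\mathbf x_n\in\mathbb Q^d$, labels $y_i\in\{\pm1\}$, a rational bandwidth $h>0$, a set $I_E$ of expert indices, and integers $\delta_+,\delta_-$. Put
$$K_{ij}=\exp\Big(-\frac{\|\mathbf x_i-\mathbf x_j\|^2}{2h}\Big),\qquad Q_{ij}=y_iy_jK_{ij}.$$
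The feasible set $\mathcal E$, assumed nonempty, consists of all $\eta\in\{\pm1\}^n$ that equal $1$ on $I_E$ and have exactly $\delta_\pm$ entries $-1$ in the class $\{i:y_i=\pm1\}$. The problem is
$$\textbf{LND}:\qquad OPT=\max_{\eta\in\mathcal E}\langle\eta,Q\eta\rangle .$$
In terms of the corrected labels $s_i=\eta_iy_i$,
$$\langle\eta,Q\eta\rangle=Z-4\,\mathrm{cut}(s),\qquad Z=\sum_{i,j}K_{ij},\qquad \mathrm{cut}(s)=\sum_{i<j,\ s_i\ne s_j}K_{ij}. \tag{1}$$

For $0<\epsilon\le1/2$, an *$\epsilon$-solution* is a feasible $\eta$ of value at least $OPT-\epsilon Z$. Since $OPT\le Z$, every $(1-\epsilon)$-approximation is an $\epsilon$-solution. When $OPT\ge Z/2$, the two notions of error agree within a factor of two. We write $R=\max\{1,\mathrm{diam}\{\mathbf x_i\}/\sqrt h\}$.

We use the following hypothesis, stated in terms of clauses (see, e.g., [15]).

**Almost-ETH.** *There is no $c<1$ for which 3-SAT with $L$ clauses can be decided in time $2^{O(L^c)}$.*

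We do not need the stronger ETH, against which recent claims are reported in [11].

Our starting point is Dinur's quasi-linear PCP [16]. Bounding the occurrences of each variable [17] and passing to the usual graph with one triangle per clause gives the following form.

**Fact 1.** *There are rational constants $\Delta,\gamma>0$ and a polynomial-time map from 3-CNF formulas with $L$ clauses to graphs $G$ of maximum degree at most $\Delta$ on $N$ vertices, $L\le N\le L\,\mathrm{polylog}\,L$, with the following property. If the formula is satisfiable then $\mathrm{ind}(G)\ge N/3$. Otherwise $\mathrm{ind}(G)\le(1/3-\gamma)N$.*

For $\sigma\in[-1,1]^N$ let
$$F(\sigma)=2\sum_v(1+\sigma_v)-\sum_{uv\in E(G)}(1+\sigma_u)(1+\sigma_v).$$
This function is multilinear, so it attains its maximum at a sign vector. If that vector is positive on a set $A$ spanning $e(A)$ edges, its value is $4(|A|-e(A))$. Deleting one end of each such edge leaves an independent set. Hence
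$$\max_{\sigma\in[-1,1]^N}F(\sigma)=4\,\mathrm{ind}(G). \tag{2}$$

## 4. Reductions

We first remove the negative couplings of $F$. We then encode the result as a sparse bisection problem, and finally as training data. Throughout, $L$ is sufficiently large. Implied constants may depend on $\Delta$, $d$ and a constant integer $k\ge4$ chosen later.

### 4.1. Many constraints from one

Let $q$ be the least prime with $q^{k-3}\ge N$. Put $V=\mathbb F_q^{k+1}$ and $m=|V|$. By Bertrand's postulate,
$$q^4N\le m=O(q^4N). \tag{3}$$
For $a\in\mathbb F_q$ let $\mathbf g_a=(1,a,\dots,a^k)$. Let $A_a$ be the orthogonal projection of $\mathbb R^V$ that averages along lines of direction $\mathbf g_a$, and define $\Lambda$ by
$$(A_at)_v=\frac1q\sum_{c\in\mathbb F_q}t_{v+c\mathbf g_a},\qquad \Lambda=kI-\sum_{a\ne0}A_a .$$
The off-diagonal entries of $\Lambda$ are nonpositive. Nevertheless, under a single global constraint, $\Lambda$ penalizes a nonzero sum on each line of the omitted direction $\mathbf g_0$.

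**Lemma 1.** *If $\langle\mathbf 1,t\rangle=0$, then*
$$\|A_0t\|^2\le\langle t,\Lambda t\rangle\le k\|t\|^2 .$$
*Every $w\in\ker\Lambda$ satisfies $\langle\mathbf 1,w\rangle=0$ and $A_0w=0$. The orthogonal projection $P$ onto $\ker\Lambda$ has constant diagonal $\theta\ge 2^{-k-1}/k!$.*

*Proof.* Index the characters of $V$ by polynomials $f=\sum_{j=0}^kf_jX^j$ over $\mathbb F_q$:
$$\chi_f(v)=\exp\Big(\frac{2\pi\mathrm i}{q}\sum_jf_jv_j\Big).$$
Then $A_a\chi_f=\chi_f$ if $f(a)=0$, and $A_a\chi_f=0$ otherwise. So the eigenvalue of $\Lambda$ on $\chi_f$ is $k$ minus the number of nonzero roots of $f$.

A nonzero $f$ has at most $k$ roots. Its eigenvalue therefore lies in $[0,k]$, and is at least $1$ if $f(0)=0$. The characters with $f\neq0$ span the complement of $\chi_0=\mathbf 1$, which proves the inequalities.

We may assume $q>2k$. Then the kernel is spanned by the $\chi_f$ for which $f$ has exactly $k$ distinct nonzero roots. These are orthogonal to $\mathbf 1$ and have $f(0)\ne0$. Since $|\chi_f(v)|=1$, each diagonal entry of $P$ equals
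$$\frac{q-1}{q^{k+1}}\binom{q-1}{k}\ge\frac{2^{-k-1}}{k!}. \qquad\square$$

The matrix $P$ is rational and computable in polynomial time. Also $\sum_uP_{uv}^2=\theta$ for every $v$. We next find a set $S\subset V$ of size $N$ with
$$\sum_{u,v\in S,\ u\ne v}P_{uv}^2\le\frac{N(N-1)}{m(m-1)}\,\theta m\le\frac{\theta N}{q^4}. \tag{4}$$
To do so, start from $V$ and repeatedly delete the element contributing most to the sum. A deletion from a set of size $j$ multiplies the sum by at most $(j-2)/j$, which gives (4).

Identify $S$ with the vertex set of $G$, and orient the edges of $G$ arbitrarily. Let $B_v=1$ for $v\in S$ and $B_v=2q^4$ otherwise, and put
$$\mathcal D=\big\{t\in(q^{-4}\mathbb Z)^V:\ \langle\mathbf 1,t\rangle=0,\ |t_v|\le B_v\text{ for all }v\big\}.$$
Let $\Xi$ be a list of vectors in $\{\pm1\}^S$ such that the coordinates of a random member are unbiased and 4-wise independent. Such a list can be built in polynomial time [18]. For $\xi\in\Xi$ define
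$$\Phi_\xi(t)=F\big((\xi_vt_v)_{v\in S}\big)+q\sum_{(u,v)\in E(G)}t_u(A_0t)_v-q^3\langle t,\Lambda t\rangle. \tag{5}$$
The second term will cancel the negative couplings of the first. The third term forces the second to be small.

**Lemma 2.** $\displaystyle\max_{\xi\in\Xi}\max_{t\in\mathcal D}\Phi_\xi(t)=4\,\mathrm{ind}(G)\pm O(N/q)$.

*Proof.* Let $t\in\mathcal D$. Since $|t_u|\le1$ on $S$, the Cauchy–Schwarz inequality bounds the absolute value of the second term of (5) by
$$q\Delta\sqrt N\,\|A_0t\|. \tag{6}$$
By (2) and Lemma 1,
$$\Phi_\xi(t)\le4\,\mathrm{ind}(G)+q\Delta\sqrt N\|A_0t\|-q^3\|A_0t\|^2\le4\,\mathrm{ind}(G)+\frac{\Delta^2N}{4q}.$$

For the other direction, fix a maximizer $\sigma\in\{\pm1\}^S$ of $F$ and draw $\xi$ from $\Xi$. Let $\zeta_v=\xi_v\sigma_v$ on $S$ and $\zeta_v=0$ elsewhere. Put $w=P\zeta/\theta\in\ker\Lambda$. By 4-wise independence and (4),
$$\mathbb E\sum_{v\in S}(w_v-\zeta_v)^2=\frac1{\theta^2}\sum_{u,v\in S,\ u\ne v}P_{uv}^2\le\frac N{\theta q^4},$$
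and for every $v\in V$,
$$\mathbb E\,w_v^4\le3\Big(\frac1{\theta^2}\sum_{u\in S}P_{uv}^2\Big)^2\le\frac3{\theta^2}.$$
Using (3), we can therefore fix $\xi$ such that
$$\sum_{v\in S}(w_v-\zeta_v)^2+q^{-8}\sum_{v\in V}(w_v^4+1)=O(N/q^4). \tag{7}$$

We round $w$ to a vector $t'$. On $S$ put $t'_v=\zeta_v$. Outside $S$, put $t'_v=0$ if $|w_v|>q^4$, and otherwise take the multiple of $q^{-4}$ nearest to $w_v$. In both of the latter cases $(t'_v-w_v)^2\le q^{-8}(w_v^4+1)$. So (7) gives $\|t'-w\|^2=O(N/q^4)$.

Since $\langle\mathbf 1,w\rangle=0$, we have
$$|\langle\mathbf 1,t'\rangle|\le\sqrt m\,\|t'-w\|=O(m/q^4).$$
This sum is a multiple of $q^{-4}$, and at least $m/2$ coordinates lie outside $S$. Moving each of those by $O(1)$ steps of length $q^{-4}$ makes the sum zero. The resulting vector $t$ lies in $\mathcal D$, equals $\zeta$ on $S$, and satisfies $\|t-w\|^2=O(N/q^4)$.

At $t$, the first term of (5) is $F(\sigma)=4\,\mathrm{ind}(G)$. As $A_0w=0$, we have $\|A_0t\|\le\|t-w\|$, so (6) is $O(N/q)$. As $\Lambda w=0$,
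$$q^3\langle t,\Lambda t\rangle=q^3\langle t-w,\Lambda(t-w)\rangle\le kq^3\|t-w\|^2=O(N/q).\qquad\square$$

### 4.2. A sparse bisection problem

Let $H$ be a loopless multigraph with two terminals $\oplus,\ominus$ and a set $U$ of further vertices, where $|U|$ is even. Let $\mathrm{bis}(H)$ be the least number of edges cut by a labeling that gives $\oplus$ the label $+1$, gives $\ominus$ the label $-1$, and splits $U$ equally.

**Theorem 1.** *For every fixed $\beta>0$, a 3-CNF formula with $L$ clauses, $L$ sufficiently large, can be mapped in polynomial time to a list of pairs $(H,\tau)$ with these properties.*

1. *Each $H$ has between $L$ and $L^{1+\beta}$ edges, and every vertex of $U$ has degree between $1$ and $L^\beta$.*
2. *If the formula is satisfiable, then $\mathrm{bis}(H)\le\tau$ for some pair.*
3. *Otherwise $\mathrm{bis}(H)\ge\tau+L$ for every pair.*

*Proof.* Choose $k$ with $24/(k-3)<\beta$. We construct one pair for each $\xi\in\Xi$. Expand
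$$\Phi_\xi(t)=c+\sum_vb_vt_v+\sum_{u<v}J_{uv}t_ut_v-\sum_vC_vt_v^2 .$$
We have $q(A_0t)_v=\sum_{j\in\mathbb F_q}t_{v+j\mathbf g_0}$ and
$$-q^3\langle t,\Lambda t\rangle=-kq^3\|t\|^2+q^2\sum_{a\ne0}\ \sum_{\text{lines }Y\parallel\mathbf g_a}\Big(\sum_{v\in Y}t_v\Big)^2 .$$
Thus all coefficients are integers, $C_v>0$, and
$$|b_v|+C_v+\sum_u|J_{uv}|=O(q^4).$$
The only mixed terms that can have a negative coefficient are $-\xi_u\xi_vt_ut_v$ for edges $(u,v)$ of $G$. The second term of (5) adds $t_ut_v$ to each of them. Hence $J_{uv}\ge0$ for all $u\ne v$. Also, every $v$ has some $u$ with $J_{uv}>0$.

Represent $t_v$ by $n_v=2q^4B_v\le4q^8$ signs:
$$z_v=\sum_{j=1}^{n_v}s_{v,j},\qquad t_v=\frac{z_v}{2q^4}.$$
Let $U$ be the set of all pairs $(v,j)$. The sign vectors on $U$ with sum zero represent exactly the points of $\mathcal D$.

The concave terms can be replaced by linear ones, because
$$-z^2=\max\Big\{2\sum_{j=1}^{n_v}(n_v+1-2j)s_{v,j}\ :\ \sum_js_{v,j}=z\Big\}-n_v^2. \tag{8}$$
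Indeed, the maximum puts the $i=(n_v+z)/2$ positive signs first, and then equals $4i(n_v-i)=n_v^2-z^2$.

Write $4q^8\Phi_\xi$ in terms of the $z_v$, and replace each $-z_v^2$ by the affine expression in (8). This gives
$$\Psi(s)=c'+\sum_{x\in U}b'_xs_x+\sum_{x<x'}J'_{xx'}s_xs_{x'}$$
with integer coefficients, $J'\ge0$, and $|b'_x|+\sum_{x'}J'_{xx'}=O(q^{12})$. Since $C_v>0$, the maximum of $\Psi$ over sign vectors with sum zero is $4q^8\max_{\mathcal D}\Phi_\xi$.

Let $H$ have $J'_{xx'}$ edges between $x$ and $x'$, and $|b'_x|$ edges from $x$ to the terminal with the sign of $b'_x$. We have $2m\le|U|=O(q^{12}N)$, and the degrees in $U$ are positive and $O(q^{12})$. So $H$ has at least $m$ and at most $O(q^{24}N)$ edges. This proves the first property.

The value $\Psi(s)$ equals $c'+|E(H)|$ minus twice the number of cut edges. Hence
$$\mathrm{bis}(H)=\tfrac12\big(c'+|E(H)|\big)-2q^8\max_{\mathcal D}\Phi_\xi .$$
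Put $\tau=\frac12(c'+|E(H)|)-2q^8(4/3-\gamma)N$, and apply Fact 1 and Lemma 2. For a satisfiable formula, some $\xi$ has $\max_{\mathcal D}\Phi_\xi\ge(4/3-\gamma)N$. For an unsatisfiable one, every $\xi$ has $\max_{\mathcal D}\Phi_\xi\le(4/3-2\gamma)N$. Since $2q^8\gamma N\ge L$, the other two properties follow. □

### 4.3. From graphs to training data

The next lemma is a form of the cube wiring theorem of [6]. We prove the version we need.

**Lemma 3.** *Fix $d\ge3$, and let $H$ be a loopless multigraph with $M$ edges and no isolated vertices. In a $d$-dimensional grid of side $O(M^{1/(d-1)})$, one can find in polynomial time vertex-disjoint trees $\mathcal T_v$, $v\in V(H)$, and for each edge $uv$ of $H$ its own grid edge joining $\mathcal T_u$ to $\mathcal T_v$.*

We call these joining edges *contacts*.

*Proof.* Let $p=\lceil(2M)^{1/(d-1)}\rceil$. Call the elements of $\{3,6,\dots,3p\}^{d-1}$ ports, and call the last coordinate of the grid the height. Order the ports along a snake path, so that consecutive ports are at distance $3$.

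At the bottom, assign the $2M$ half-edges to ports so that those at each vertex are consecutive, and join these along the snake. At the top, assign the two halves of each edge to consecutive ports. It remains to route a permutation of the ports by disjoint wires.

By König's edge coloring theorem, any permutation of a product $X\times Y$ is a composition of three permutations that change only the $X$-, the $Y$- and the $X$-coordinate, respectively. This decomposition can be found in polynomial time. By induction, our permutation is a composition of $2d-3$ stages, each changing one coordinate.

Consider a stage that changes coordinate $a$ and starts at height $z$. Choose another horizontal coordinate $b$, which exists as $d\ge3$. A wire whose $a$-th coordinate is $3i$ is routed as follows.

1. It climbs to height $z+i$ and takes one step in direction $b$.
2. It runs along coordinate $a$ to its target value and takes a second step in direction $b$.
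3. It climbs to height $z+p+1$ and takes the two steps back.

Wires on different lines of ports occupy disjoint slabs. Wires on the same line have distinct starting columns, running heights and target columns. So all wires are disjoint.

After the last stage, climb one more step and join the two halves of each edge along the snake. The middle edge of this three-step segment is the contact. The total height is $O(p)$. □

**Lemma 4.** *Fix $d\ge3$ and $\beta>0$. Let $H$ be a multigraph from Theorem 1 with $M$ edges, and let $D=\lceil L^\beta\rceil$. In polynomial time one can construct an **LND** instance with $h=1$ and distinct points in $\mathbb Z^d$ such that*
$$M\le n=O\big(M^{d/(d-1)}\log L\big),\qquad R=O\big(M^{1/(d-1)}\log^2L\big),$$
*and, for an explicit $\kappa\in[D^{-2},1/(2D)]$,*
$$\kappa\,\mathrm{bis}(H)\le\min_{s\text{ feasible}}\mathrm{cut}(s)\le\kappa\,(\mathrm{bis}(H)+1). \tag{9}$$

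*Proof.* Replace each terminal by one new vertex for each of its edges. Call the new vertices pins, and prescribe for each the sign of its terminal. All degrees are now between $1$ and $D$. Apply Lemma 3, and put
$$\ell=\big\lceil\sqrt{2\ln(6D)}\big\rceil,\qquad\rho=\lceil\ln L\rceil,\qquad\mu=2\rho+\ell,\qquad\kappa=\sum_{i,j=0}^{\rho}e^{-(\ell+i+j)^2/2}.$$
For large $L$,
$$D^{-2}\le e^{-\ell^2/2}\le\kappa\le\frac{e^{-\ell^2/2}}{(1-e^{-1})^{2}}\le\frac1{2D}.$$

*Points.* Scale the grid by $\mu$. Let $X_v$ consist of all integer points on the scaled tree $\mathcal T_v$. Add to it, on each contact at $\mathcal T_v$, the integer points within distance $\rho$ of the end lying in $\mathcal T_v$. Then $X_v$ is connected by unit steps. Each contact carries two stubs separated by a gap of length $\ell$, and the total kernel weight between them is exactly $\kappa$.

Choose a root in each $X_v$, and let $n_0$ be the total number of points that are not roots. Add $n_0$ spare points of $\mu\mathbb Z^d$, in a cube of side $O(\mu n_0^{1/d})$ at distance $\mu$ from the scaled grid. The bounds on $n$ and $R$ follow from $\mu=O(\log L)$.

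*Labels.* The root of a pin is an expert point with the prescribed sign. There are no other experts. The roots of vertices in $U$ have $y=+1$, and the remaining $2n_0$ points have $y=-1$. Set $\delta_+=|U|/2$ and $\delta_-=n_0$.

A feasible labeling therefore respects the pins and splits the roots of $U$ equally. Conversely, every labeling of $\bigcup_vX_v$ with these two properties becomes feasible after a suitable choice on the spare points.

*Remote pairs.* Call a pair of points remote if it includes a spare point, or if its points lie in different sets $X_u,X_v$ and not on a common contact. We claim that remote pairs are at distance at least $\rho$. This is clear for spare points.

Otherwise, $\mathbf x\in X_u$ lies on a tree edge or contact $e$ of $\mathcal T_u$, and $\mathbf x'\in X_v$ lies on a tree edge or contact $e'\ne e$ of $\mathcal T_v$. If $e$ and $e'$ are disjoint, the distance is at least $\mu$. If they share an end $\mathbf o$, then $\mathbf o$ lies outside one of the two trees, say $\mathcal T_u$. In that case $e$ is a contact and $\|\mathbf x-\mathbf o\|\ge\rho$. The angle at $\mathbf o$ is at least a right angle, so $\|\mathbf x-\mathbf x'\|\ge\rho$.

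Hence the remote pairs have total weight at most $n^2e^{-\rho^2/2}$, which is at most $\kappa$ for large $L$.

*Cuts.* Take an optimal bisection of $H$ and label each $X_v$ constantly according to it. Each cut edge contributes $\kappa$, and the remote pairs contribute at most $\kappa$ in total. This is the upper bound in (9).

For the lower bound, take any feasible $s$. The labels of the roots cut at least $\mathrm{bis}(H)$ edges of $H$. If $uv$ is such an edge and $s$ is constant on both $X_u$ and $X_v$, then its contact contributes $\kappa$ to $\mathrm{cut}(s)$. If $s$ is not constant on some $X_v$, then two points of $X_v$ at distance $1$ have different labels. This pair contributes $e^{-1/2}>D\kappa$, which pays for all edges at $v$. □

## 5. Limits of Approximation Guarantees

Write
$$T_{\max}=\max\{1/\epsilon,\ R,\ n^{1/d}\},\qquad T_{\min}=\min\{1/\epsilon,\ R,\ n^{1/d}\}.$$

**Theorem 2.** *Fix $d\ge3$. Consider **LND** instances with $h=1$, distinct points in $\mathbb Z^d$ and $OPT\ge Z/2$.*

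1. *If $\epsilon$-solutions can be computed in time $\exp\big(O(T_{\max}^{\alpha}\log^C(n/\epsilon))\big)$ for some constants $0<\alpha<d-1$ and $C\ge0$, then Almost-ETH is false.*
2. *If they can be computed in time polynomial in $n$ and $1/\epsilon$, then $\mathrm P=\mathrm{NP}$.*

*Proof.* Given a formula with $L$ clauses, apply Theorem 1 with a small constant $\beta$. Apply Lemma 4 to each resulting pair $(H,\tau)$. As the points are distinct and integral,
$$n\le Z\le n\Big(\sum_{j\in\mathbb Z}e^{-j^2/2}\Big)^d\le3^dn .$$
By (9), the minimum cut is at most $\kappa(M+1)\le M/D\le Z/8$. So $OPT\ge Z/2$.

Run the assumed algorithm with $\epsilon=L/(3^dD^2n)$. Then $\epsilon Z\le\kappa L$. By (1) and (9), the returned labeling satisfies
$$\mathrm{bis}(H)\le\mathrm{cut}(s)/\kappa\le\mathrm{bis}(H)+1+L/4 .$$
The middle quantity can be computed to within $1$ in polynomial time. By Theorem 1, the formula is satisfiable exactly when the computed value is below $\tau+L/2$ for some pair. The list has polynomial length, and $n$ and $1/\epsilon$ are polynomial in $L$. This proves the second statement.

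For the first, $M\le L^{1+\beta}$ and $d/(d-1)\le3/2$ give
$$1/\epsilon=O\big(L^{1/(d-1)+7\beta/2}\log L\big),\qquad \max\{R,n^{1/d}\}=O\big(L^{(1+\beta)/(d-1)}\log^2L\big).$$
Hence $T_{\max}\le L^{1/(d-1)+4\beta}$. Choose $\beta$ so that $\alpha\,(1/(d-1)+4\beta)<1$. The formula is then decided in time $2^{O(L^c)}$ for some $c<1$. □

**Corollary 1.** *Assume Almost-ETH, and fix $d\ge3$ and $0<\alpha<d-1$. For **LND** with the Gaussian kernel in $\mathbb R^d$, no algorithm does any of the following:*

1. *compute a $(1-\epsilon)$-approximation, given $\epsilon$, in time $n^{O(\epsilon^{-\alpha})}$;*
2. *compute an optimum in time $2^{O(n^{\alpha/d})}$ or $n^{O(R^\alpha)}$;*
3. *achieve the error bound $n(\lambda_{r+1}-\lambda_n)$ of [1], given $r$, in time $n^{O(r^{\alpha/d})}$.*

*Proof.* The first two are special cases of Theorem 2. The third follows from the second, because the error bound vanishes at $r=n-1$. □

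We finish by showing that the exponent $d-1$ is attained.

**Theorem 3.** *For fixed $d\ge3$, an $\epsilon$-solution of any **LND** instance with the Gaussian kernel can be computed in time $\exp\big(O(T_{\min}^{d-1}\log^{d+2}(n/\epsilon))\big)$.*

*Proof.* Let $\omega=\log(n/\epsilon)$. Rescale to $h=1$ and round the coordinates to $O(\omega)$ binary places, changing each kernel entry by at most $\epsilon/(16n)$. Divide space into cubic cells of integer side $\ell=O(\sqrt\omega)$ with $e^{-\ell^2/2}\le\epsilon/(16n)$. Two cells are neighbors if their indices differ by at most one in every coordinate.

For points in cells that are not neighbors, put $\tilde K_{ij}=0$. For the other pairs, $u=\|\mathbf x_i-\mathbf x_j\|^2/2$ is $O(\omega)$. Let $\tilde K_{ij}$ be a Taylor polynomial of $e^{-u}$ of degree $O(\omega)$ with error at most $\epsilon/(16n)$. As $Z\ge n$,
$$\sum_{i,j}|\tilde K_{ij}-K_{ij}|\le\epsilon Z/8. \tag{10}$$

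The *signature* of a labeled cell with corner $\mathbf o$ records its two flip counts and the moments $\sum_is_i(\mathbf x_i-\mathbf o)^\nu$. Here $\nu$ ranges over multi-indices of order at most twice the Taylor degree. There are $O(\omega^d)$ moments of $O(\omega^2)$ bits each, hence $\exp(O(\omega^{d+2}))$ signatures. We list the attainable ones, each with a labeling that respects the experts, by adding the points of the cell one at a time. The contribution of two cells to $\langle s,\tilde Ks\rangle$ is bilinear in their moments.

Process the nonempty cells in some order. Call a processed cell active while it still interacts with an unprocessed one. Suppose at most $W\ge1$ cells are active at any time. A dynamic program that stores their signatures and the two flip totals then maximizes $\langle s,\tilde Ks\rangle$ over feasible labelings in time $\exp(O(W\omega^{d+2}))$. Within a box of $b^d$ cells, lexicographic order gives $W=O(b^{d-1})$.

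This settles the case $T_{\min}=R$. In the other cases let $b=\lceil8dT_{\min}\rceil$.

If $T_{\min}=n^{1/d}$, then for some residue $a$, at most $dn/b=O(T_{\min}^{d-1})$ nonempty cells have an index coordinate congruent to $a$ modulo $b$. Process these first. Then process the boxes between them one at a time.

If $T_{\min}=1/\epsilon$, partition the cells into boxes of side $b$, shifted by $a\mathbf 1$ for $a=0,\dots,b-1$. Neighboring cells are separated for at most $d$ shifts. So for some shift, the separated pairs in neighboring cells have total kernel weight at most $\epsilon Z/8$. Setting their entries to zero raises the bound (10) to $\epsilon Z/4$ and lets us process the boxes one at a time. The resulting labeling loses at most $\epsilon Z/2$. We try all shifts, evaluate each result to within $\epsilon/4$, and keep the best.

In every case $W=O(T_{\min}^{d-1})$ and the output is an $\epsilon$-solution. □

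## 6. Conclusion

Under Almost-ETH, **LND** with the Gaussian kernel in a fixed dimension $d\ge3$ has the running time exponent $d-1$ in each of $1/\epsilon$, $R$ and $n^{1/d}$, where the error is measured against the total kernel weight. The upper and lower bounds differ by subpolynomial factors in these parameters and by powers of $\log(n/\epsilon)$, both in the exponent. The hard instances have a bandwidth that is small compared with their diameter, and their expert points are placed by the reduction. Our wiring needs three dimensions, so the lower bound does not cover data on a line or in the plane.
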